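# Convergence Theorems for Random Bregman Quasiasymptotically Nonexpansive Mappings and Stochastic Mixed Equilibrium Problems in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce random mappings that are Bregman quasiasymptotically nonexpansive *in law*. Their realisations may be expansive, their orbits need have no moments, and their fixed point sets need not be convex. In a reflexive Banach space with a Fréchet differentiable, totally convex Bregman function, we consider countably many closed mappings of this kind together with countably many relaxed monotone mixed equilibrium problems. The equilibrium problems may be known only through sampled subgradients with a locally uniform superlinear moment bound. The relaxation is weakly lower semicontinuous and may be negative. If a common solution exists, our iterative sequence is almost surely relatively compact, and all its cluster points are Bregman nearest common solutions. It converges strongly whenever the nearest solution is unique. This holds for every starting point when the solution set is convex, and for a generic starting point when the Bregman function is strongly coercive. A first moment bound on the subgradients is not sufficient. With exact data we obtain a corrected and more general form of a theorem of Ali and Harbau.

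## 1. Introduction

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. For $G:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [2] asks for a point of
$$EP(G)=\{u\in C: G(u,z)\ge0\ \ \forall z\in C\}.$$
The customary assumptions on a bifunction $g$ are:

- (C1) $g(x,x)=0$;
- (C2) $g(x,y)+g(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;
- (C4) $g(x,\cdot)$ is convex and lower semicontinuous.

Let $\eta:C\times C\to E$, and let $\alpha:E\to\mathbb R$ be positively homogeneous of some degree greater than $1$. Following Fang and Huang [3], $A:C\to E^*$ is *relaxed $\eta$-$\alpha$ monotone* if $\langle Ax-Ay,\eta(x,y)\rangle\ge\alpha(x-y)$ on $C\times C$. The *mixed equilibrium problem* is the equilibrium problem for
$$(x,y)\mapsto g(x,y)+\langle Ax,\eta(y,x)\rangle+\psi(y)-\psi(x),\tag{1}$$
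where $\psi:C\to\mathbb R$ is convex and lower semicontinuous.

A differentiable convex function $f:E\to\mathbb R$ has Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
When $D_f(\cdot,x)$ has exactly one minimiser on a set $S$, we denote it by $P^f_Sx$. A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is *Bregman quasiasymptotically nonexpansive* if, for some $\nu_n\to0$,
$$D_f(p,T^nx)\le(1+\nu_n)D_f(p,x)\qquad(p\in F(T),\ x\in C).\tag{2}$$

Common solutions of fixed point problems and problems of type (1) were approximated by Wang et al. [4] in Hilbert spaces, and by Chen et al. [5] in uniformly convex and uniformly smooth spaces. Ali and Harbau [1] took finitely many continuous mappings satisfying (2), combined their $n$th powers into a Bregman $K$-mapping $K_n$, and studied the following version of the shrinking projection method [6]:
$$\begin{aligned}
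y_n&=\nabla f^*\big(\beta_n\nabla f(x_n)+(1-\beta_n)\nabla f(K_nx_n)\big),\qquad u_{n,j}=T^j_{r_n}y_n,\\
C_{n+1}&=\{z\in C_n: D_f(z,u_{n,j})\le D_f(z,x_n)+\delta_n,\ 1\le j\le m\},\qquad x_{n+1}=P^f_{C_{n+1}}x_0 .
\end{aligned}\tag{3}$$
Here $T^j_r$ is the resolvent of the $j$th mixed problem, and $\delta_n$ involves a supremum over the common solution set $\mathcal F$. Theorem 21 of [1] asserts that $x_n\to P^f_{\mathcal F}x_0$. It assumes, among other things, that $C$ is bounded and that
$$\alpha(x-y)+\alpha(y-x)\ge0\qquad(x,y\in C).\tag{4}$$
Condition (4) makes (1) monotone. As stated, that theorem is incorrect (Example 20), so an extension of it must change the scheme or add hypotheses.

Wider classes of mappings have been treated by Hao [7] and Tomizawa [8] (the intermediate sense) and by Ni and Yao [9] (countable totally quasiasymptotically nonexpansive families). Recently Uba [10] handled countably many closed mappings of Bregman quasi-nonexpansive type and countably many monotone problems in uniformly convex and uniformly smooth spaces. All these mappings are deterministic.

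For random data, Hermer, Luke and Sturm studied common fixed points of random averaged mappings [11] and introduced mappings that are almost nonexpansive in expectation [12]. Combettes and Madariaga [13] developed stochastic half-space methods in Hilbert spaces. Anchored stochastic methods in Hilbert or Euclidean spaces are due to Madariaga [14] and Iiduka [15], and Bittar et al. [16] considered stochastic convex minimisation in separable reflexive spaces. We know of no convergence theorem for random mappings whose orbits satisfy only an asymptotic condition such as (2) on average.

In this paper we replace (2) by
$$\mathbb E\,\theta\big(D_f(p,T^{[n]}x)\big)\le\theta\big(D_f(p,x)\big)+\nu_n ,$$
where $T^{[n]}$ is a composition of $n$ independent random mappings and $\theta$ is bounded, continuous and strictly increasing. We also allow the data in (1) to be expectations accessible only through samples, and we drop (4). Theorem 14 treats this problem by a scheme whose subproblems may be nonconvex. Theorem 15 gives a version with half-spaces, for monotone problems and mappings satisfying (2) in the mean.

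Some ingredients are borrowed. Old cuts are updated with new samples, an idea from the stochastic decomposition method of Higle and Sen [17]. Subgradients are collected in a trust region, as in the bundle method of Schramm and Zowe [18]. Generic uniqueness of nearest points follows Asplund [19].

## 2. Preliminaries

From now on $f:E\to\mathbb R$ is convex, Fréchet differentiable and *totally convex*, that is,
$$m_f(x,t):=\inf\{D_f(y,x):\|y-x\|=t\}>0\qquad(x\in E,\ t>0).$$
Then $\nabla f$ is norm-to-norm continuous [20]. The function in [1, Theorem 21] has these properties. Every reflexive space carries such a function which is moreover strongly coercive ($f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$): take the square of an equivalent locally uniformly convex, Fréchet differentiable norm [21].

We write $U(x,\rho)$ for the closed ball, and put $\omega_u(t)=\sup_{\|v\|\le t}D_f(u+v,u)$, which is $o(t)$ as $t\downarrow0$. We use the three-point identity
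$$D_f(z,y)=D_f(z,u)+D_f(u,y)+\langle\nabla f(u)-\nabla f(y),z-u\rangle.\tag{5}$$

**Lemma 1.**

1. *If $\|y-x\|\ge t$, then $D_f(y,x)\ge m_f(x,t)\|y-x\|/t$. Hence $D_f(\cdot,x)$ is strictly convex and has weakly compact sublevel sets.*
2. *If $z_n\rightharpoonup z$ and $\limsup f(z_n)\le f(z)$, then $z_n\to z$.*
3. *$t\|\nabla f(y)-\nabla f(u)\|\le\omega_u(t)+D_f(u,y)$ for all $t>0$.*
4. *If $D_f(u,y_n)\to0$, then $y_n\to u$.*

*Proof.* Part 1 holds because $D_f(\cdot,x)$ is convex and vanishes at $x$. In part 2 we have $D_f(z_n,z)\to0$, so part 1 applies. For part 3, put $z=u+v$ in (5), use $D_f(z,y)\ge0$, and take the supremum over $\|v\|\le t$. In part 4, part 3 gives $\nabla f(y_n)\to\nabla f(u)$. Since $D_f(y_n,u)\le\|\nabla f(y_n)-\nabla f(u)\|\,\|y_n-u\|$, part 1 gives $y_n\to u$. ∎

Let $\xi,\xi_1,\xi_2,\dots$ be independent, identically distributed elements of a measurable space $\Xi$. A *random vector* is Borel measurable and almost surely (a.s.) separably valued. A *random mapping* is a jointly measurable $T:\Xi\times C\to C$ whose orbits
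$$T^{[0]}x=x,\qquad T^{[n]}x=T(\xi_n,T^{[n-1]}x)$$
are random vectors. The last requirement is automatic if $E$ is separable or $\Xi$ is countable. Put $F(T)=\{p\in C:T(\xi,p)=p\text{ a.s.}\}$.

**Definition 2.** A *gauge* is a continuous, strictly increasing function $\theta:[0,\infty)\to[0,1]$. A random mapping $T$ is *Bregman quasiasymptotically nonexpansive in law* if there are a gauge $\theta$ and numbers $0\le\nu_n\to0$ such that
$$\mathbb E\,\theta\big(D_f(p,T^{[n]}x)\big)\le\theta\big(D_f(p,x)\big)+\nu_n\qquad(p\in F(T),\ x\in C,\ n\ge1).\tag{6}$$
It is *closed* if $u\in F(T)$ whenever $z_k\to u$ in $C$ and $T(\xi,z_k)\to u$ in probability.

Passing to an a.s. convergent subsequence shows that $T$ is closed if almost every $T(\xi,\cdot)$ has closed graph.

**Lemma 3.** *Let $0\le\nu_n\to0$. Each of the following conditions, imposed for all $p\in F(T)$, $x\in C$ and $n\ge1$, implies that $T$ is Bregman quasiasymptotically nonexpansive in law.*

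1. *For some fixed $q>0$,*
$$\mathbb E\,D_f(p,T^{[n]}x)^q\le(1+\nu_n)D_f(p,x)^q+\nu_n.\tag{7}$$
2. *For some fixed nondecreasing $\zeta:[0,\infty)\to[0,\infty)$,*
$$\mathbb P\big\{D_f(p,T^{[n]}x)>D_f(p,x)+\nu_n\zeta(D_f(p,x))+\nu_n\big\}\le\nu_n .$$

*Proof.* The concave function $\vartheta(t)=t/(1+t)$ satisfies $\vartheta(t+\nu(1+t))\le\vartheta(t)+\nu$. So (7) and Jensen's inequality give (6) with $\theta(t)=\vartheta(t^q)$.

Under the second condition, (6) holds for any gauge, with $\nu_n$ replaced by
$$\nu_n+\sup_{t\ge0}\big[\theta(t+\nu_n\zeta(t)+\nu_n)-\theta(t)\big].$$
This tends to $0$, since $\theta$ is uniformly continuous and has a finite limit at infinity. ∎

Thus (6) contains (2), as well as its total and intermediate variants. The next examples show that it contains much more.

**Example 4.** Let $f=|\cdot|^2/2$ on a Euclidean space. The following random mappings are closed and satisfy (6).

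(i) On $\mathbb R^2$, choose between $x\mapsto(\sqrt2x_1,0)$ and $x\mapsto(0,\sqrt2x_2)$ with equal probability. Then (7) holds with $q=1$ and $\nu_n=0$. Both mappings have unbounded orbits, so neither satisfies (2).

(ii) On $\mathbb R$, let $T(\xi,x)=\xi x$, where $\mathbb P\{\xi=0\}=1/2$ and $\mathbb E\log^+|\xi|=\infty$. The second condition of Lemma 3 holds with $\nu_n=2^{-n}$. For $x\ne0$, $T^{[n]}x$ has no finite moment of positive order.

(iii) On $[0,1]$, let $T(\xi,x)=1$ if $\xi<x$ and $T(\xi,x)=0$ otherwise, with $\xi$ uniform on $(0,1)$. Then (7) holds with $q=1/2$ and $\nu_n=0$. The set $F(T)=\{0,1\}$ is not convex.

**Definition 5.** A *relaxation* is a weakly lower semicontinuous $\alpha:E\to\mathbb R$ with $\alpha(0)=0$ and $\liminf_{v\to0}\alpha(v)/\|v\|\ge0$. Given a relaxation $\alpha$, we call $G:C\times C\to\mathbb R$ *$\alpha$-monotone* if, for all $x,y\in C$:

- (G1) $G(x,x)=0$, and $G(x,\cdot)$ is convex and lower semicontinuous;
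- (G2) $\limsup_{t\downarrow0}\,-G(x+t(y-x),x)/t\le G(x,y)$;
- (G3) $G(x,y)+G(y,x)+\alpha(x-y)\le0$.

The sum of an $\alpha$-monotone and a $\beta$-monotone bifunction is $(\alpha+\beta)$-monotone.

**Lemma 6.** *Let $g$ satisfy* (C1)–(C4), *let $\psi:C\to\mathbb R$ be convex and lower semicontinuous, and let $A$ be relaxed $\eta$-$\alpha$ monotone with $\alpha$ weakly lower semicontinuous. Assume that, for all $x,y\in C$:*

- *$\eta(x,y)=-\eta(y,x)$;*
- *$\langle Ax,\eta(\cdot,y)\rangle$ is convex and lower semicontinuous;*
- *$t\mapsto\langle A(x+t(y-x)),\eta(x,y)\rangle$ is continuous at $0^+$.*

*Then the bifunction* (1) *is $\alpha$-monotone. If* (4) *holds, it is $0$-monotone.*

*Proof.* Let $p>1$ be the degree of $\alpha$. Homogeneity gives $\alpha(0)=0$. Lower semicontinuity gives $\alpha\ge-1$ near $0$, so $\alpha(v)\ge-c\|v\|^p$ for some $c$. Hence $\alpha$ is a relaxation.

Conditions (G1) and (G3) are immediate. Put $x_t=x+t(y-x)$. By convexity and the antisymmetry of $\eta$,
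$$-g(x_t,x)\le\tfrac{t}{1-t}\,g(x_t,y),\qquad -\langle Ax_t,\eta(x,x_t)\rangle\le t\langle Ax_t,\eta(y,x)\rangle,$$
and $\psi(x_t)-\psi(x)\le t(\psi(y)-\psi(x))$. Adding, dividing by $t$ and letting $t\downarrow0$ gives (G2). For the last assertion, add (G3) for $(x,y)$ and for $(y,x)$. ∎

**Lemma 7** (Fan [22]). *Let $S$ be a nonempty subset of a Hausdorff topological vector space, and let $W(z)$, $z\in S$, be compact sets. If $\operatorname{co}S'\subset\bigcup_{z\in S'}W(z)$ for every finite $S'\subset S$, then $\bigcap_{z\in S}W(z)\neq\emptyset$.*

Fix a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(t)/t\to\infty$. For example, $\Phi(t)=t\log(1+t)$ accommodates every moment of order greater than one. Choose $t_n\ge n$ such that $\Phi(t)\ge n^6t$ for $t\ge t_n$, and choose integers $M_n\ge n^{12}t_n^2$. We write $\overline V_n$ for the average of $M_n$ independent copies of $V$.

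**Lemma 8.** *Let $W\ge0$ be a random variable with $\mathbb E\Phi(W)\le K$.*

1. *If $Y$ is real and $|Y|\le c(n+W)$, then*
$$\mathbb P\{|\overline Y_n-\mathbb EY|>1/(2n)\}\le4c(1+2K)n^{-5}.$$
2. *If $V$ is a random vector in a Banach space and $\|V\|\le c(1+W)$, then $\sum_n\mathbb P\{\|\overline V_n-\mathbb EV\|>\varepsilon\}<\infty$ for every $\varepsilon>0$.*

*Proof.* We have $|Y|1_{\{W\le t_n\}}\le2ct_n$ and $|Y|1_{\{W>t_n\}}\le2cn^{-6}\Phi(W)$. Estimating the first part of $Y$ in $L^2$ and the second in $L^1$, we get
$$\mathbb E|\overline Y_n-\mathbb EY|\le2ct_nM_n^{-1/2}+4cKn^{-6}\le2c(1+2K)n^{-6}.$$
Markov's inequality gives part 1.

For part 2, take a finitely valued function $V'$ of $V$ such that $Y=\|V-V'\|$ has mean less than $\varepsilon/4$. Then
$$\|\overline V_n-\mathbb EV\|\le\overline Y_n+\|\overline{V'}_n-\mathbb EV'\|+\varepsilon/4 .$$
Apply part 1 to $Y$ and to the indicators of the finitely many values of $V'$. ∎

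To settle measurability, we round all averages. An *$n$-estimate* of a random vector $V$ is obtained by forming $\overline V_n$ from new samples and replacing it by the first point, in a fixed well-ordering of the space, at distance less than $1/(2n)$. In a separable space a dense sequence serves the same purpose.

The fibres of this rounding are differences of open sets. Only countably many of them meet a given separable set, because a strictly increasing well-ordered family of open subsets of a second countable space is countable. So every estimate is a measurable, a.s. countably valued random vector. All choices below are made as functions of the finitely many estimates already recorded. They are therefore measurable, and conditioning on the past means conditioning on an atom.

## 3. Main Results

The first two lemmas adapt the Minty and KKM arguments of [3, 1].

**Lemma 9.** *Let $G$ be $\alpha$-monotone. A point $u\in C$ belongs to $EP(G)$ if and only if*
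$$G(z,u)+\alpha(z-u)\le0\qquad\forall z\in C.\tag{8}$$
*If $C$ is bounded, then $EP(G)\neq\emptyset$.*

*Proof.* Necessity follows from (G3). Conversely, (8) at $u_t=u+t(z-u)$ gives $-G(u_t,u)/t\ge\alpha(t(z-u))/t$. The lower limit of the right side is nonnegative, so $G(u,z)\ge0$ by (G2).

Let $C$ be bounded. The sets $W(z)=\{u\in C:G(z,u)+\alpha(z-u)\le0\}$ are weakly compact. If $u\in\operatorname{co}\{z_1,\dots,z_k\}$, then (G1) gives $G(u,z_i)\ge0$ for some $i$, and (G3) gives $u\in W(z_i)$. Now apply Lemma 7. ∎

**Lemma 10.** *Let $G$ be $\alpha$-monotone, $x\in C$, $\rho>0$, and let $\varphi:E\to\mathbb R$ be convex and continuous. There exist $y\in C\cap U(x,\rho)$ and $a\in E^*$ such that*
$$G(y,z)\ge\langle a,z-y\rangle\qquad\forall z\in C,\tag{9}$$
$$\varphi(y)\le\varphi(z)+\langle a,z-y\rangle\qquad\forall z\in U(x,\rho).\tag{10}$$

*Proof.* The bifunction $G(y,z)+\varphi(z)-\varphi(y)$ is $\alpha$-monotone on $C\cap U(x,\rho)$. By Lemma 9 it has an equilibrium point $y$. Extend $G(y,\cdot)$ by $+\infty$ outside $C$, and replace $\varphi$ by $+\infty$ outside $U(x,\rho)$. Then $y$ minimises the sum of these two convex functions. At $x$ the first is finite and the second is continuous, so the subdifferential sum rule provides $a$. ∎

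**Lemma 11.** *Let $T$ be a closed random mapping and $u,z_n\in C$. If $T^{[n]}z_n\to u$ and $T^{[n+1]}z_n\to u$ in probability along the same subsequence, then $u\in F(T)$.*

*Proof.* Put $\Psi(z)=\min\{1,\|z-u\|\}+\mathbb E\min\{1,\|T(\xi,z)-u\|\}$. By independence and Fubini's theorem, $\mathbb E\Psi(T^{[n]}z_n)\to0$ along the subsequence. Hence $\inf_C\Psi=0$. Apply closedness to a minimising sequence. ∎

We now state the hypotheses. Finite families are included by repetition.

- **(H1)** For $i\ge1$, $T_i$ is a closed random mapping satisfying (6) with gauge $\theta_i$ and constants $\nu_{i,n}\to0$ as $n\to\infty$.
- **(H2)** For $j\ge1$, $G_j$ is $\alpha_j$-monotone and $R_j$ is $\beta_j$-monotone.
- **(H3)** For $j\ge1$ and $x\in C$, $b_j(\xi,x)$ is a random vector in $E^*$, and
$$\sup_{j\ge1}\ \sup_{x\in C,\ \|x\|\le\rho}\mathbb E\,\Phi(\|b_j(\xi,x)\|)<\infty\qquad\forall\rho>0.$$
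Its mean $B_jx$ satisfies $R_j(x,z)\ge\langle B_jx,z-x\rangle$ for all $z\in C$.
- **(H4)** $\mathcal F:=\bigcap_iF(T_i)\cap\bigcap_jEP(G_j+R_j)\neq\emptyset$.

The scheme uses $\theta_i,\nu_{i,n},G_j,\alpha_j,\beta_j$ and $\Phi$. It has access to $T_i$ and $R_j$ only through samples of $T_i(\xi,x)$ and $b_j(\xi,x)$. The bounds in (H3) need not be known, and $B_j$ need not be continuous.

Fix $x_0\in E$ and write $d=D_f(\cdot,x_0)$. For integers $r\ge1$ put
$$Z_r=\{(z,s)\in C\times\mathbb R:\ d(z)\le s\le r\},\qquad\Lambda(z,s)=d(z)+s.$$
Each $Z_r$ is convex and weakly compact. Let $\mathcal C(Z_r)$ be the space of weakly continuous functions on $Z_r$, with the supremum norm. For $y\in E$ define
$$\Delta_y(z,s)=D_f(z,y)+s-d(z)=s+D_f(x_0,y)+\langle\nabla f(x_0)-\nabla f(y),z-x_0\rangle.\tag{11}$$
This function is affine, and it is nonnegative on $Z_r$. For any gauge $\theta$, the maps $y\mapsto\Delta_y$ and $y\mapsto\theta\circ\Delta_y$ are continuous from $E$ into $\mathcal C(Z_r)$. The purpose of the extra variable $s$ is that $\theta\circ\Delta_y$ is weakly continuous, whereas $\theta(D_f(\cdot,y))$ in general is not.

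A *cut of level $r$* is a pair $(V,\gamma)$, where $V$ is a random vector in $\mathcal C(Z_r)$ that can be sampled, and $\gamma$ is a known weakly lower semicontinuous function on $Z_r$. It represents the constraint $\mathbb EV+\gamma\le0$. In this expectation, the iterates entering the definition of $V$ are held fixed.

**Definition 12** (the scheme). Start with no cuts. At stage $n=1,2,\dots$ perform three steps.

*Step 1.* For every existing cut $(V,\gamma)$ form an $n$-estimate $\widehat V_n$ of $V$. Put
$$Z_{n,r}=\{w\in Z_r:\ \widehat V_n(w)+\gamma(w)\le1/n\ \text{ for all existing cuts of level }r\}.$$
Let $r_n$ be the least $r$ with $Z_{n,r}\ne\emptyset$, and choose
$$(x_n,s_n)\in\operatorname*{argmin}_{Z_{n,r_n}}\Lambda.$$

*Step 2.* For $i\le n$ and $k\in\{n,n+1\}$, add the cut of level $r_n$ given by
$$V=\theta_i\circ\Delta_{T_i^{[k]}x_n},\qquad\gamma=-\theta_i\circ\Delta_{x_n}-\nu_{i,k}.\tag{12}$$

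*Step 3.* For $j,\ell\le n$ let $\lambda(n,\ell)=\min\{k\ge1:\|x_k-x_n\|<1/\ell\}$, and put
$$\sigma_{n,j,\ell}(v)=\max\{\langle\hat b_{m,j,\ell},v\rangle:\ \max\{j,\ell\}\le m<n,\ \lambda(m,\ell)=\lambda(n,\ell)\},$$
with $\sigma_{n,j,\ell}=0$ if there is no such $m$. Apply Lemma 10 with
$$G=G_j,\qquad x=x_n,\qquad\rho=1/\ell,\qquad\varphi(z)=\sigma_{n,j,\ell}(z-x_n)+D_f(z,x_n)$$
to obtain $y=y_{n,j,\ell}$ and $a=a_{n,j,\ell}$. Let $\hat b_{n,j,\ell}$ be an $n$-estimate of $b_j(\xi,y)$. Add the cut of level $r_n$ given by
$$V(z,s)=\langle b_j(\xi,y),z-y\rangle,\qquad\gamma(z,s)=\langle a,z-y\rangle+(\alpha_j+\beta_j)(y-z).\tag{13}$$

The scheme is well defined. Indeed, for large $r$ the set $Z_r$ is nonempty and no existing cut has level $r$. Moreover, $\Lambda$ is weakly lower semicontinuous and $Z_{n,r}$ is weakly compact. At most $n^3$ cuts exist at the start of stage $n$.

Let $\Omega_r$ be the set of points of $Z_r$ satisfying $\mathbb EV+\gamma\le0$ for all cuts of level $r$ that are ever added. Then
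$$p\in\mathcal F,\ d(p)\le r\quad\Longrightarrow\quad(p,d(p))\in\Omega_r.\tag{14}$$
For the cuts (12) this is (6), since $\Delta_y(p,d(p))=D_f(p,y)$. For the cuts (13), by (9), (H3) and Lemma 9,
$$\langle a+B_jy,p-y\rangle+(\alpha_j+\beta_j)(y-p)\le(G_j+R_j)(y,p)+(\alpha_j+\beta_j)(y-p)\le0 .$$

The sets $Z_{n,r}$ are not nested, and sample averages in a general reflexive space have no uniform rate of convergence in norm. The next lemma overcomes both difficulties by testing the estimates at a single point, which the scheme never computes.

**Lemma 13.** *Under* (H1)–(H4), *the following hold almost surely.*

1. *The sequence $r_n$ is eventually equal to some $r$. Every subsequence of $\{(x_n,s_n)\}$ has a further subsequence converging in norm to a minimiser of $\Lambda$ on $\Omega_r$.*
2. *The vectors $\hat b_{n,j,\ell}$ and $B_jy_{n,j,\ell}$ form a bounded set. Their differences $e_{n,j,\ell}=\hat b_{n,j,\ell}-B_jy_{n,j,\ell}$ satisfy*
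$$\max_{j,\ell\le n}|\langle e_{n,j,\ell},v\rangle|\to0\qquad\forall v\in E.$$

*Proof.* Fix $r$. The points $y$ used in cuts of level $r$ lie in a bounded set depending only on $r$. Hence there are nonrandom constants $c_r,K_r$ such that each cut of level $r$ existing at stage $n$ satisfies
$$\|V\|\le c_r(n+W)\quad\text{for some }W\ge0\text{ with }\mathbb E\Phi(W)\le K_r.\tag{15}$$

Let $\Omega_{n,r}\supset\Omega_r$ be the subset of $Z_r$ defined by the exact constraints of the cuts of level $r$ added before stage $n$. When it is nonempty, choose a minimiser $w_{n,r}$ of $\Lambda$ on it. This point depends only on the past, whereas the estimates in Step 1 use new samples. Conditionally on the past, Lemma 8(1) applies to each scalar variable $V(w_{n,r})$. The rounding error is less than $1/(2n)$, so
$$\mathbb P\{\Omega_{n,r}\ne\emptyset,\ w_{n,r}\notin Z_{n,r}\}\le n^3\cdot4c_r(1+2K_r)n^{-5}.$$
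By the Borel–Cantelli lemma, almost surely, for every $r$ with $\Omega_r\neq\emptyset$,
$$Z_{n,r}\ne\emptyset\quad\text{and}\quad\min_{Z_{n,r}}\Lambda\le\min_{\Omega_r}\Lambda\qquad\text{for all large }n.\tag{16}$$

Next apply Lemma 8(2) to each cut, conditionally on the past at the time it is added. Almost surely, $\|\widehat V_n-\mathbb EV\|\to0$ for every cut. Suppose that $w_n\in Z_{n,r}$ and $w_n\rightharpoonup w$ along a subsequence. Then every cut of level $r$ satisfies
$$(\mathbb EV+\gamma)(w)\le\liminf(\mathbb EV+\gamma)(w_n)\le\lim\big(1/n+\|\widehat V_n-\mathbb EV\|\big)=0,$$
so $w\in\Omega_r$. In particular, by weak compactness, $\Omega_r=\emptyset$ implies $Z_{n,r}=\emptyset$ for all large $n$.

By (14), some $\Omega_r$ is nonempty. It follows that $r_n$ is eventually the least such $r$. Any subsequence of $\{(x_n,s_n)\}$ has a further subsequence converging weakly to some $(u,s)\in\Omega_r$. Along it, (16) gives
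$$\Lambda(u,s)\le\liminf\Lambda(x_n,s_n)\le\limsup\Lambda(x_n,s_n)\le\min_{\Omega_r}\Lambda .$$
Thus $(u,s)$ is a minimiser. Since $s_n\to s$, we also have $d(x_n)\to d(u)$, and Lemma 1(2) gives $x_n\to u$. This proves part 1.

For part 2, fix $r$ and $v\in E$. On $\{r_n=r\}$ apply Lemma 8(1), conditionally, to $\|b_j(\xi,y_{n,j,\ell})\|$ and to $\langle b_j(\xi,y_{n,j,\ell}),v\rangle$. There are $n^2$ pairs $(j,\ell)$, so the failure probabilities are summable. Together with part 1 and (H3), this proves boundedness, and it proves the asserted limit almost surely for each fixed $v$.

The possible values of the $e_{n,j,\ell}$ form a countable set. Its closed linear span $Y\subset E^*$ is separable, so countably many vectors $v\in E$ separate the points of $Y$. On the event where the limit holds for these vectors, every sequence $e_{n,j_n,\ell_n}$ is bounded and has $0$ as its only weak cluster point. It is therefore weakly null, which proves the limit for all $v$ simultaneously. ∎

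We can now prove the main theorem.

**Theorem 14.** *Let $E$ be a real reflexive Banach space, let $C\subset E$ be nonempty, closed and convex, and let $f:E\to\mathbb R$ be convex, Fréchet differentiable and totally convex. Assume* (H1)–(H4). *For $x_0\in E$, let $\{x_n\}$ be generated by Definition 12, and put*
$$\Pi(x_0)=\operatorname*{argmin}_{p\in\mathcal F}D_f(p,x_0).$$
*Then $\Pi(x_0)\ne\emptyset$. Almost surely, $\{x_n\}$ is relatively compact in norm and all its cluster points belong to $\Pi(x_0)$. If $\Pi(x_0)$ is a singleton, in particular if $\mathcal F$ is convex, then $x_n\to P^f_{\mathcal F}x_0$ strongly almost surely.*

*Proof.* Fix an outcome for which Lemma 13 holds, and let $r$ be the final level. Relative compactness follows from that lemma. Let $u$ be a cluster point. Along some infinite set $N$ of stages we have $r_n=r$ and $(x_n,s_n)\to(u,s)$, where $(u,s)$ minimises $\Lambda$ on $\Omega_r$. In particular, $(u,s)$ satisfies the exact constraint of every cut added at a stage in $N$.

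**First we show that $u\in F(T_i)$.** Put $\kappa=s-d(u)\ge0$, so that $\Delta_y(u,s)=D_f(u,y)+\kappa$. For $n\in N$ with $n\ge i$, and for $k\in\{n,n+1\}$, the cut (12) gives
$$\mathbb E\,\theta_i\big(D_f(u,T_i^{[k]}x_n)+\kappa\big)\le\theta_i\big(D_f(u,x_n)+\kappa\big)+\nu_{i,k}.$$
Here $u$ and $x_n$ are fixed, and the expectation is over the orbit. Hence, for $\delta>0$,
$$\mathbb P\{D_f(u,T_i^{[k]}x_n)\ge\delta\}\le\frac{\theta_i(D_f(u,x_n)+\kappa)-\theta_i(\kappa)+\nu_{i,k}}{\theta_i(\kappa+\delta)-\theta_i(\kappa)}\longrightarrow0 .$$
By Lemma 1(4), both $T_i^{[n]}x_n$ and $T_i^{[n+1]}x_n$ tend to $u$ in probability along $N$. Lemma 11 gives $u\in F(T_i)$.

**Next we show that $u\in EP(G_j+R_j)$.** We omit the index $j$. Let $K$ bound the norms in Lemma 13(2), and put
$$\varpi(t)=\sup_{\|v\|\le t}\big(-(\alpha+\beta)(v)\big),\qquad\varepsilon_\ell=2\ell\big(\varpi(2/\ell)+\omega_u(1/\ell)\big).$$
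Then $\varepsilon_\ell\to0$. Fix $\ell\ge j$ with $\varepsilon_\ell<\infty$, put $\rho=1/\ell$, and omit the index $\ell$ as well. Write $\varphi_n$ for the function used in Step 3.

Some iterate $x_{k_0}$ satisfies $\|x_{k_0}-u\|<\rho$, so $\lambda(n,\ell)\le k_0$ for all large $n\in N$. Pass to a subsequence of $N$ along which $\lambda(n,\ell)$ is a constant $k$ and $y_n\rightharpoonup y$. Then $y\in C\cap U(u,\rho)$ and $\|x_k-u\|\le\rho$. Limits in $n$ are now taken along this subsequence. Define
$$\sigma(v)=\sup\{\langle\hat b_m,v\rangle:\ m\ge\ell,\ \lambda(m,\ell)=k\},\qquad\varphi(z)=\sigma(z-u)+D_f(z,u).$$
The functions $\sigma_n$ are $K$-Lipschitz, and they eventually increase pointwise to $\sigma$. Each vector $\hat b_m$ in the definition of $\sigma$ occurs in $\sigma_n$ for all large $n$. Therefore
$$\varphi_n(z)\to\varphi(z)\quad\forall z\in E,\qquad\liminf\sigma_n(y_n-x_n)\ge\sigma(y-u).\tag{17}$$

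*(a) The points $y_n$ converge strongly.* For $0<\tau<1$, the point $z_\tau=y+\tau(u-y)$ lies in $C\cap U(x_n,\rho)$ for large $n$. By (9), (10) and (G3),
$$\varphi_n(y_n)\le\varphi_n(z_\tau)+G(y_n,z_\tau)\le\varphi_n(z_\tau)-G(z_\tau,y_n)-\alpha(z_\tau-y_n).$$
Weak lower semicontinuity yields
$$\limsup\varphi_n(y_n)\le\varphi(z_\tau)-G(z_\tau,y)-\alpha(z_\tau-y).$$
Let $\tau\downarrow0$. By (G2) and the definition of a relaxation, $\limsup\varphi_n(y_n)\le\varphi(y)$. With (17) this gives $\limsup D_f(y_n,x_n)\le D_f(y,u)$. Since $f(x_n)\to f(u)$ and $\nabla f(x_n)\to\nabla f(u)$, we obtain $\limsup f(y_n)\le f(y)$. By Lemma 1(2), $y_n\to y$.

*(b) An estimate for $a_n$.* For large $n$ we have $\|y_n-u\|\le2\rho$, so the cut (13) at $(u,s)$ gives
$$\langle a_n,u-y_n\rangle\le\langle By_n,y_n-u\rangle+\varpi(2\rho).$$
By (a) and Lemma 13(2),
$$\langle By_n,y_n-u\rangle=\langle\hat b_n,y-u\rangle+o(1)\le\sigma(y-u)+o(1).$$
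If $\|v\|=\rho/2$, then $u+v\in U(x_n,\rho)$ for large $n$, and (10) gives
$$-\langle a_n,v\rangle\le\langle a_n,u-y_n\rangle+\varphi_n(u+v)-\varphi_n(y_n).$$
By (17), $\liminf\varphi_n(y_n)\ge\sigma(y-u)$. The two terms $\sigma(y-u)$ cancel, leaving
$$\limsup\,(-\langle a_n,v\rangle)\le\sigma(v)+\varpi(2\rho)+\omega_u(\rho).$$
By positive homogeneity,
$$\limsup\,(-\langle a_n,v\rangle)\le\sigma(v)+\varepsilon_\ell\|v\|\qquad\forall v\in E.$$
In particular, $\{a_n\}$ is bounded, by the uniform boundedness principle.

Now fix $z\in C$. By (G3) and (9), $G(z,y_n)+\alpha(z-y_n)\le-\langle a_n,z-y_n\rangle$. Passing to the limit, we obtain
$$G(z,y)+\alpha(z-y)\le\sigma(z-y)+\varepsilon_\ell\|z-y\|.\tag{18}$$

*(c) An estimate for $\sigma$.* If $m\ge\ell$ and $\lambda(m,\ell)=k$, then
$$\|y_m-u\|\le\|y_m-x_m\|+\|x_m-x_k\|+\|x_k-u\|\le3\rho .$$
Consequently
$$\langle\hat b_m,z-y\rangle\le\langle By_m,z-y_m\rangle+4K\rho+\langle e_m,z-u\rangle .$$
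By (H3) and (G3), $\langle By_m,z-y_m\rangle\le R(y_m,z)\le-R(z,y_m)-\beta(z-y_m)$. Hence
$$\sigma(z-y)\le-\inf_{v\in C\cap U(u,3/\ell)}\big[R(z,v)+\beta(z-v)\big]+\frac{4K}{\ell}+\sup_{m\ge\ell}|\langle e_{m,j,\ell},z-u\rangle|.\tag{19}$$

Combine (18) and (19), and let $\ell\to\infty$. The point $y$, which depends on $\ell$, tends to $u$. The last term of (19) tends to $0$ by Lemma 13(2). Lower semicontinuity gives
$$G(z,u)+R(z,u)+(\alpha+\beta)(z-u)\le0 .$$
As $z\in C$ was arbitrary, Lemma 9 shows that $u\in EP(G+R)$.

**Finally we identify $u$.** We have shown that $u\in\mathcal F$. Let $p\in\mathcal F$. If $d(p)>r$, then $d(u)\le s\le r<d(p)$. Otherwise (14) gives
$$2d(u)\le\Lambda(u,s)\le\Lambda(p,d(p))=2d(p).$$
Thus $u\in\Pi(x_0)$. If $\mathcal F$ is convex, $\Pi(x_0)$ is a singleton because $d$ is strictly convex. A relatively compact sequence with only one cluster point converges. ∎

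For monotone problems and mappings satisfying (2) in the mean, half-spaces suffice. Put $L(y)=D_f(x_0,y)+\|\nabla f(y)-\nabla f(x_0)\|$.

**Theorem 15.** *In the setting of Theorem 14, suppose that $\alpha_j=\beta_j=0$ for all $j$, and that each $T_i$ satisfies* (7) *with $q=1$ and constants $\nu_{i,n}$. Replace* (12) *by*
$$V=1_{\{L(X)\le n\}}\,\Delta_X,\qquad\gamma=-(1+\nu_{i,k})\Delta_{x_n}-\nu_{i,k},\qquad\text{where }X=T_i^{[k]}x_n,\tag{20}$$
*and round within the subspace of continuous affine functions. Then $Z_{n,r}$ is the intersection of $Z_r$ with finitely many half-spaces, $\mathcal F$ is convex, and for every $x_0\in E$,*
$$x_n\to P^f_{\mathcal F}x_0\quad\text{strongly almost surely.}$$

*Proof.* All cuts are now affine. The sets $EP(G_j+R_j)$ are convex by Lemma 9. Let $p_1,p_2\in F(T_i)$ and $z=tp_1+(1-t)p_2$ with $0\le t\le1$. By (5),
$$D_f(z,y)=t\big[D_f(p_1,y)-D_f(p_1,z)\big]+(1-t)\big[D_f(p_2,y)-D_f(p_2,z)\big].$$
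Taking $y=T_i^{[n]}z$ and using (7), we get $\mathbb ED_f(z,T_i^{[n]}z)\to0$. Lemmas 1(4) and 11 give $z\in F(T_i)$. Hence $\mathcal F$ is convex.

The cuts (20) satisfy (14) by (7), and they satisfy (15) by (11). So Lemma 13 remains valid, and in the proof of Theorem 14 only the argument for $u\in F(T_i)$ needs to be changed.

Fix $p\in\mathcal F$. By Lemma 1(3) and (5), there is a constant $c$ with $L(y)\le c(1+D_f(p,y))$ for all $y$. Along $N$, (7) shows that $\mathbb ED_f(p,X)$ is bounded. Therefore $\mathbb P\{L(X)>n\}\to0$. The cut (20) at $(u,s)$ now gives
$$\mathbb E\big[1_{\{L(X)\le n\}}D_f(u,X)\big]\le(1+\nu_{i,k})\big(D_f(u,x_n)+\kappa\big)+\nu_{i,k}-\kappa\,\mathbb P\{L(X)\le n\}\longrightarrow0 .$$
Thus $D_f(u,X)\to0$ in probability, for both $k=n$ and $k=n+1$. Lemmas 1(4) and 11 complete the proof. ∎

Without convexity, the whole sequence still converges for most starting points.

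**Corollary 16.** *In the setting of Theorem 14, let $f$ be strongly coercive. Then $\nabla f:E\to E^*$ is a homeomorphism, and $x_n\to P^f_{\mathcal F}x_0$ strongly almost surely in each of the following cases.*

1. *The point $x_0$ belongs to a certain dense $G_\delta$ subset of $E$.*
2. *The space $E$ is separable, and $x_0$ lies outside a certain null set for the law of*
$$(\nabla f)^{-1}\Big(x^*+\sum_k2^{-k}\tau_ke_k^*\Big).$$
*Here $x^*\in E^*$ is arbitrary, $\{e_k^*\}\subset E^*$ is a bounded sequence separating the points of $E$, and the $\tau_k$ are independent and uniform on $[-1,1]$.*

*Proof.* Strong coercivity and reflexivity make $\nabla f$ surjective. The inequality $D_f(y,x)\le\|\nabla f(y)-\nabla f(x)\|\|y-x\|$ and Lemma 1(1) show that it is injective with continuous inverse.

The function $H(y^*)=\sup_{p\in\mathcal F}(\langle y^*,p\rangle-f(p))$ is finite, convex and lower semicontinuous on $E^*$, hence continuous. Moreover, $\Pi(x_0)\subset\partial H(\nabla f(x_0))$. A continuous convex function on a reflexive space is differentiable on a dense $G_\delta$ set [19, 20]. This proves the first case.

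In the second case, fix $k$ and all the variables except $\tau_k$. A convex function of one variable is differentiable outside a countable set. By Fubini's theorem, for almost every $x_0$ the function $H$ has a two-sided derivative at $\nabla f(x_0)$ in every direction $e_k^*$. Then all elements of $\partial H(\nabla f(x_0))$ agree on every $e_k^*$, so this set is a singleton. Apply Theorem 14. ∎

Taking $G_j=0$, we obtain a result in which no part of the mixed equilibrium problem is known exactly.

**Corollary 17.** *Let $E$, $C$ and $f$ be as in Theorem 14, and assume* (H1). *Let $R_j$ be the bifunction* (1) *formed from data $g_j,A_j,\eta_j,\psi_j$ satisfying the hypotheses of Lemma 6. Suppose that $R_j(x,z)=\mathbb E\widetilde R_j(\xi,x,z)$, that almost surely*
$$\widetilde R_j(\xi,x,z)\ge\langle b_j(\xi,x),z-x\rangle$$
*for each $x,z\in C$, and that the random vectors $b_j(\xi,x)$ obey the moment bound in* (H3). *If a common solution exists, the conclusions of Theorem 14 hold with $G_j=0$. No monotonicity or continuity is required of the samples $\widetilde R_j(\xi,\cdot,\cdot)$.*

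*Proof.* Lemma 6 gives (H2), and taking expectations gives (H3). ∎

Taking instead $R_j=0$, $b_j=0$ and deterministic mappings, we return to the setting of [1]. No sampling or rounding is then needed.

**Corollary 18.** *Let $E$, $C$ and $f$ be as in Theorem 14. Let $\{T_i\}$ be countably many closed Bregman quasiasymptotically nonexpansive self-mappings of $C$. Let $\{G_j\}$ be countably many bifunctions* (1) *satisfying the hypotheses of Lemma 6, and suppose that $\mathcal F\ne\emptyset$. Then the sequence of Theorem 14 is relatively compact, with all cluster points in $\Pi(x_0)$. If* (4) *holds for each $j$, the sequence of Theorem 15 converges strongly to $P^f_{\mathcal F}x_0$.*

*Proof.* Apply Lemmas 3 and 6 and Theorems 14 and 15. ∎

The growth condition $\Phi(t)/t\to\infty$ cannot be weakened, whatever method is used. The argument is of the kind used by Bahadur and Savage [23]; see also Dembo and Peres [24]. By a *method* we mean a possibly randomised rule that produces each $x_n$ after reading an a.s. finite number of samples.

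**Proposition 19.** *Let $\Phi\ge0$ be nondecreasing with $\liminf_{t\to\infty}\Phi(t)/t<\infty$. Let $C=[-1,1]$, $b(\xi,x)=\xi$ and $R(x,z)=(\mathbb E\xi)(z-x)$. No method converges in probability to a point of $EP(R)$ for every law with $\mathbb E(|\xi|+\Phi(|\xi|))<\infty$.*

*Proof.* Suppose that some method does. Choose $c$ such that $\Phi(t)\le ct$ for arbitrarily large $t$. We construct finitely supported laws $\mu_k$ with means $(-1/2)^k$, starting from $\mu_0=\delta_1$.

Under $\mu_k$ the unique solution is $(-1)^{k+1}$. Choose $n_k$ and $N_k$, both increasing in $k$, so that the following event has probability greater than $0.9$ under $\mu_k$:
$$x_{n_k}\text{ uses at most }N_k\text{ samples, and }|x_{n_k}-(-1)^{k+1}|<1/2.$$
Choose $h_k$ with $\Phi(h_k)\le ch_k$, so large that
$$\epsilon_k:=\frac{3\cdot2^{-k}}{2(h_k+2^{-k})}\le\frac{2^{-k}}{20N_k}.$$
The law $\mu_{k+1}=(1-\epsilon_k)\mu_k+\epsilon_k\delta_{(-1)^{k+1}h_k}$ has mean $(-1/2)^{k+1}$.

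These laws converge in total variation to a law $\mu$. It has the required moments, because $\sum\epsilon_kh_k<\infty$. Also $\sup_S|\mu(S)-\mu_k(S)|\le1/(10N_k)$, so each of the events above has probability greater than $0.8$ under $\mu$. Hence $\mathbb P\{|x_{n_k}-x_{n_{k+1}}|\ge1\}>0.6$ for all $k$ under $\mu$, a contradiction. ∎

The last example explains why Step 2 uses two consecutive powers.

**Example 20.** Theorem 21 of [1] fails as stated. Identify $\mathbb R^2$ with $\mathbb C$, and take
$$f=|\cdot|^2/2,\qquad C=U(0,2),\qquad g=0,\qquad A=0,\qquad\alpha=0,$$
with $\eta(x,y)=x-y$ and $\psi(x)=\max\{|x|-1,0\}$. Put $\rho_n=1+2^{1-n}$. Define $\chi=\pi$ on $[0,1]\cup\{2\}$ and $\chi(\rho_n)=2\pi\lfloor n/2\rfloor/n$ for $n\ge2$, and interpolate linearly. Then $\chi:[0,2]\to[2\pi/3,\pi]$ is continuous.

The mapping $Tx=e^{i\chi(|x|)}x$ is continuous, preserves moduli, and fixes only $0$. So (2) holds with $\nu_n=0$, and $\mathcal F=\{0\}$.

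Run (3) with $x_1=x_0=2$, $C_1=C$, $r_n=1$, $\delta_n=0$ and all convex weights equal to $1/2$. The resolvent maps the interval $[1,2]$ to the point $1$. We find $y_1=1$ and $x_2=3/2=\rho_2$. If $n\ge2$ and $x_n=\rho_n$, then $T^nx_n=x_n$. Hence $y_n=x_n$, $u_{n,1}=1$ and $x_{n+1}=(1+x_n)/2=\rho_{n+1}$. Thus $x_n\to1\notin\mathcal F$.

The gap in [1] is the inference of $K_nu=u$ from $x_n\to u$ and $K_nx_n\to u$. Closedness of each $K_n$ does not justify it.

**Remark 21.** Our results go beyond [1, Theorem 21] in the following respects.

1. The mappings may be random and need satisfy only (6). This allows expansive realisations, orbits without moments and nonconvex fixed point sets, none of which is covered by [1, 7–10].
2. The equilibrium problems may be given by heavy-tailed samples with discontinuous mean, and they need not satisfy (4). The growth condition on $\Phi$ is sharp, and the sample sizes do not depend on $E$.
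3. The families may be countable, and $C$ and $\mathcal F$ may be unbounded. No supremum over $\mathcal F$ enters the scheme, and condition (v) of [1] is not needed.
4. The hypotheses on $f$ can be met in every reflexive Banach space.

The results are qualitative: we prove no rate of convergence, and the sample sizes $M_n$ are large. Outside the setting of Theorem 15, Step 1 may be a nonconvex minimisation. When $\Pi(x_0)$ has more than one point, we do not claim convergence of the whole sequence.
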